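# Near-Optimal Control of Reward-Coupled Multi-Agent Systems Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward-coupled multi-agent reinforcement learning (REC-MARL), each agent observes and controls its own Markov decision process, and the agents interact only through rewards. Stationary points can be learned in a distributed way, and planning over short horizons is NP-complete. This paper determines the complexity of near-optimal control over an infinite horizon. Without any mixing assumption, the optimal discounted and long-run average rewards can be approximated in polynomial space. Conversely, for every fixed $\epsilon\in(0,1/2)$, distinguishing an optimal reward of at least $1-\epsilon$ from one of at most $\epsilon$ is PSPACE-hard, even when the degrees and the local state and action spaces have constant size. Under reductions of size $M^{O(\log\log M)}$, the same gap is PSPACE-hard for just two agents. Under such reductions it is also NP-hard for two agents with stationary policies and a polynomial effective horizon.

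## 1 Introduction

Many networked systems consist of devices that evolve separately and are evaluated together. A wireless node controls its own queue and transmit power, while its throughput depends on its neighbors. Liu, Wei and Ying [16] call this setting REC-MARL. They show that the value function of a local policy splits exactly into neighborhood terms, and they use this to design a distributed actor-critic algorithm that approaches a stationary point.

Their work leaves a basic question: does this decomposition make it possible to find a *good* policy, at a cost governed by the local dimensions? There is reason for hope. No agent can influence another or learn anything from it, and finite-horizon planning drops from NEXP-complete in general [5] to NP-complete [4, 11]. With two agents, the joint state space is small, and the one-step problem has a quasi-polynomial approximation scheme [1].

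We answer the question negatively and identify the complexity of the problem. Rewards lie in $[0,1]$, and values are normalized to $[0,1]$. Our contributions are as follows.

- **An upper bound without mixing.** The optimal $T$-step average reward is within $C/\sqrt T$ of its limit, for an explicit $C$ that depends on the network only through its maximum degree. The discounted and average values can therefore be approximated in polynomial space (Theorem 1).

- **A matching lower bound.** Distinguishing value at least $1-\epsilon$ from value at most $\epsilon$ is PSPACE-complete on bounded-degree networks with constant local dimensions (Theorem 2). In these instances, every local $Q$-function of [16] is a table of constant size.

- **Hardness on a single edge.** Under slightly superpolynomial reductions, the same gap is PSPACE-hard for two agents, one of which has a single state. It is NP-hard for two agents with stationary policies and a polynomial effective horizon (Theorem 3). Thus no learning algorithm polynomial in the local dimensions and $1/(1-\gamma)$ secures a fixed fraction of the optimum, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(M^{O(\log\log M)})$.

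### Related Work

*Independent transitions:* REC-MARL is a networked form of the transition-independent decentralized MDP. Exact optimization is NP-complete for short horizons [4, 11], and for average reward over stationary policies [21]. The work [9] shows that Markov policies suffice over a finite horizon and plans over state distributions, as our polynomial-space algorithm does. With two agents and one step, the problem is a free game, whose constant-error approximation has quasi-polynomial complexity under the exponential time hypothesis [1]. The learning algorithms in [16, 22] target stationary points.

*Long-run values:* Regarding joint decision rules as actions turns our problem into an unobservable MDP. A limit value therefore exists by [23], but that result gives no rate, and approximating the limit is undecidable for general unobservable MDPs [18]. Approximation is decidable under an ergodicity condition [6], and it is EXPTIME-complete for revealing POMDPs [3]. We assume neither condition. The PSPACE-hardness results for independent chains in [14, 19] concern a controller that observes the joint state, which our agents cannot do.

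*Proof systems:* We use the random debate theorem [7], the PCP theorem [2], expander replacement [20], and the sum-check protocol [17]. Our small-memory traversal of the sum-check tree is related to recursive decoding in noise-resilient streaming [12].

To our knowledge, the complexity of approximating the infinite-horizon optimum was open, as was computability in the average-reward case without ergodicity.

## 2 Model

There are $N$ agents on an undirected graph. The neighborhood $\mathcal N(n)$ contains $n$ and has size at most $\Delta$. Agent $n$ has a finite MDP $(\mathcal S_n,\mathcal A_n,\mathcal P_n)$ and an initial distribution $\rho_n$. Initial states and transitions are independent across agents. The global reward is
$$r(s,a)=\frac1N\sum_{n=1}^N r_n(s_{\mathcal N(n)},a_{\mathcal N(n)}),\qquad r_n\in[0,1].$$
Let $S_{\max}$ and $A_{\max}$ be the largest local state and action counts, and let $p_{\min}$ be the smallest positive transition probability. The local tables are given explicitly, with rational entries written in binary.

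A *local policy* lets each agent act on its own history and private randomness. It is *stationary* if each agent's action distribution depends only on its current state. Define
$$J_T(\pi)=\frac1T\sum_{t<T}\mathbb E\,r(s(t),a(t)),\qquad V_\gamma(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\,r(s(t),a(t)).$$
Let $J_T^*$ and $V_\gamma^*$ be the suprema over local policies, and write $V_1^*=\lim_T J_T^*$. Exchanging sums gives
$$V_\gamma(\pi)=\sum_{T\ge1}w_TJ_T(\pi),\qquad w_T=(1-\gamma)^2T\gamma^{T-1},\tag{1}$$
where $\sum_Tw_T=1$ and $\sum_Tw_T/T=1-\gamma$.

When the other policies are fixed, an agent faces an MDP with time-dependent rewards. Replacing the policies one at a time by best responses shows that deterministic, time-dependent Markov policies are optimal over any finite horizon.

**The gap problem:** For fixed $\epsilon\in(0,1/2)$, the input to $\mathrm{Gap}_\epsilon$ is an instance and a rational $\gamma\in(0,1]$. The task is to distinguish $V_\gamma^*\ge1-\epsilon$ from $V_\gamma^*\le\epsilon$.

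## 3 Replay, Registers and Broadcasts

We first establish three lemmas. Lemma 1 gives the upper bound, and Lemmas 2 and 3 give the lower bounds. Their proofs are in Appendix A.

### 3.1 Replaying a block of time

Independent agents can reproduce a profitable stretch of a policy indefinitely, even if their chains are periodic or have several recurrent classes. Put
$$Q=S_{\max}!\,S_{\max}^3,\quad D=S_{\max}p_{\min}^{-S_{\max}},\quad \beta=(p_{\min}/A_{\max})^{S_{\max}^3},\quad C_0=4\Delta DQ/\beta.$$

**Lemma 1.** *For every $T\ge1$ and every positive multiple $B$ of $Q$, there is a local policy $\sigma$ such that, for all $T'\ge1$,*
$$J_{T'}(\sigma)\ge J_T^*-C_0\Big(\frac1B+\frac BT+\frac B{T'}\Big).$$

### 3.2 Encoding a game in time scales

A *stochastic formula* is a 3CNF formula with ordered variables $x_1,\dots,x_K$, each marked existential or random. Random variables are fair coins. A strategy sets each existential variable, possibly at random, after seeing the earlier variables. Let $\mathrm{viol}(x)$ be the fraction of clauses that $x$ violates. The formula is *winnable* if some deterministic strategy always satisfies all clauses.

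Condon, Feigenbaum, Lund and Shor [7] proved that, for an absolute constant $c>0$, it is PSPACE-hard to distinguish winnable formulas from formulas in which every strategy has $\mathbb E\,\mathrm{viol}\ge2c$.

Call a formula *$\theta$-losing* if every strategy has $\Pr[\mathrm{viol}<c]\le\theta$. Conjoin a constant number of disjoint copies, played in succession, and apply the Azuma–Hoeffding inequality. This shows that distinguishing winnable from $\theta$-losing formulas is PSPACE-hard for every fixed $\theta>0$, with the same $c$. We may assume that every variable occurs and that every clause has three literals, possibly repeated.

We represent each variable by a small MDP. Fix integers $h\ge2$ and $\Lambda\ge1$, put $L=h^3$, and fix an even $R\ge3L$. Set
$$T_k=\Lambda R^{K+1-k}\quad(0\le k\le K),\qquad p_k=(2L+h^2)/T_k.$$

**Register $k$** is either idle or in a state $(b,j)\in\{0,1\}\times\{1,\dots,2L\}$.

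- When idle, it may wait, or it may choose $b$ and *start*, moving to $(b,1)$.
- In state $(b,j)$ it has no control. With probability $p_k$ it *ticks*, moving to $(b,j+1)$, or to idle if $j=2L$. Otherwise it stays.
- Its *display* $y_k$ is $\bot$ when idle. Otherwise the display is $b$ for an existential variable and $\mathbb 1\{j>L\}$ for a random variable.

Each change of display is a tick or a start, and there is at most one more start than there are ticks. Hence, under any policy,
$$\mathbb E[\text{number of changes of }y_k\text{ in }T\text{ steps}]\le2p_kT+1.\tag{2}$$
Let $\tilde y$ be $y$ with every $\bot$ replaced by an independent fair bit.

**Lemma 2.**

*(a) If the formula is winnable, there is a deterministic sequence $x(0),x(1),\dots$ of satisfying assignments with the following property. Each register $k$, initially idle, has a policy such that for all $T\ge T_1$,*
$$\frac1T\sum_{t<T}\Pr[y_k(t)\ne x_k(t)]=O(1/h).$$
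*The implied constant is absolute.*

*(b) Suppose the formula is $\theta$-losing. Run the registers independently, from arbitrary states and under arbitrary policies. If $t$ is uniform in an interval of at least $T_0$ steps, then*
$$\Pr[\mathrm{viol}(\tilde y(t))<c]\le\theta':=\theta+K(K+4L)/R.$$

**Remark 1.** The clock sweeps through the game tree. An early variable changes too slowly to depend on a later coin, so the order of the quantifiers is enforced without any observation between agents.

### 3.3 Compressing a broadcast

To use only two agents, we would like one to announce an entire assignment and the other to check a few coordinates. This would need $2^K$ actions. The next lemma achieves the same effect with $O(\log K)$ actions.

A *checker* is a finite MDP with an initial distribution. Each state-action pair $z$ either abstains or claims values for at most $\kappa$ of $K\ge2$ Boolean variables. We say that $z$ *accepts* $x\in\{0,1\}^K$ if it does not abstain and all its claims agree with $x$.

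**Lemma 3.** *Let $m=\lceil\log_2K\rceil$ and let $q$ be prime. In time polynomial in $q^{\kappa m}$ and the size of a checker, one can construct a two-agent instance with rewards in $\{0,1\}$, in which agent 2 has one state and $q$ actions. Time is divided into rounds of $q^m$ steps. In round $i$, agent 1 executes one step $z(i)$ of the checker, and the following hold.*

*(a) For every checker policy and every sequence of assignments $x(i)$, some local policy executes that checker policy and earns reward 1 throughout round $i$ whenever $z(i)$ accepts $x(i)$.*

*(b) Every action sequence of agent 2 determines assignments $x(i,u)$, for $u\in\mathbb F_q^m$, such that on every path of agent 1 the average reward in round $i$ is at most*
$$q^{-m}\sum_u\mathbb 1\{z(i)\text{ accepts }x(i,u)\}+2\kappa\sqrt{m/q}.$$

**Remark 2.** Announcing the bits one by one would not work, because a false claim would cost only one step in $K$. Lemma 3 spreads the cost over the round, although agent 1 knows all future announcements.

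## 4 Complexity of Near-Optimal Local Policies

### 4.1 Approximation in polynomial space

Lemma 1 reduces the long-run problem to a horizon with polynomially many bits. The proof of the following theorem is in Appendix B.

**Theorem 1.** *Let $C=12C_0Q=\Delta(2A_{\max}/p_{\min})^{O(S_{\max}^3)}$. In every instance,*
$$|J_T^*-V_1^*|\le C/\sqrt T,\qquad |V_\gamma^*-V_1^*|\le C\sqrt{1-\gamma}.$$
*For each $T$, one local policy earns at least $V_1^*-C/\sqrt T$ at all horizons $T'\ge T$. Given $\gamma\in(0,1]$ and $\epsilon>0$, one can compute $V_\gamma^*$ within $\epsilon$ in space polynomial in the input length and $\log(1/\epsilon)$.*

**Remark 3.** The approximation error is necessary. It is undecidable whether the discounted value of an unobservable MDP exceeds a given threshold [18]. Let agent 1 run such an MDP with full observation and rewards in $[0,1]$. Let a stateless agent 2 name an action, and charge $1/(1-\gamma)$ for a mismatch. From its first mismatch onward, agent 1 earns at most zero, so copying agent 2 is optimal. The two values therefore coincide, and an affine rescaling returns the rewards to $[0,1]$.

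### 4.2 Networks with constant local dimensions

Assigning one register to each agent gives a matching lower bound. The proof is in Appendix C.

**Theorem 2.** *For every fixed $\epsilon\in(0,1/2)$, $\mathrm{Gap}_\epsilon$ is PSPACE-complete under polynomial-time reductions, both for $\gamma=1$ and for input $\gamma<1$. This holds with $r_n\in\{0,1\}$, three actions per agent, and $S_{\max}$ and $\Delta$ bounded by constants depending only on $\epsilon$.*

The construction uses time-dependent policies and exponentially small transition probabilities. Unless NP = PSPACE, the small probabilities cannot be replaced by inverse polynomials. With constant local dimensions this would make $C$ polynomial, and the nondeterministic algorithm of Appendix B would need only a polynomial horizon.

### 4.3 Two agents

We next show that hardness does not require a large network. Call a reduction *nearly polynomial* if it runs in time $M^{O(\log\log M)}$ on inputs of length $M$. The proof of the following theorem is in Appendix D.

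**Theorem 3.** *Fix $\epsilon\in(0,1/2)$. For two agents and rewards in $\{0,1\}$, the following problems are hard under nearly polynomial reductions.*

*(a) It is NP-hard to distinguish instances in which a deterministic stationary local policy has value 1 from instances with $V_\gamma^*\le\epsilon$. This holds with $1/(1-\gamma)$ polynomial in the instance size.*

*(b) $\mathrm{Gap}_\epsilon$ is PSPACE-hard, both for $\gamma=1$ and for input $\gamma<1$, even if agent 2 has a single state.*

A stationary policy for two agents can be evaluated in polynomial time. Hence a polynomial-time learner that, with probability at least $2/3$, returns a stationary policy achieving a fixed fraction of the best stationary value would put NP in $\mathrm{BPTIME}(M^{O(\log\log M)})$.

This conclusion survives the exploration and mixing assumptions of [16]. Give weight $\epsilon$ to a uniform initial state, and let each agent jump to a uniform state with probability $\epsilon(1-\gamma)$ per step. The mixing time becomes polynomial, and every policy's value changes by at most $4\epsilon$.

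**Remark 4.** The sampling method of [1, 15] shows that the horizon is the source of this hardness. Truncate at $H=\lceil\ln(1/\epsilon)/(1-\gamma)\rceil$, and let $\nu_t$ be agent 2's optimal state-action distribution at time $t$. By Hoeffding's inequality, some empirical distribution on $O(\epsilon^{-2}\log(2S_{\max}A_{\max}))$ samples approximates $r(\cdot,\nu_t)$ uniformly within $\epsilon$. Enumerate these samples for all $t<H$, find a matching policy of agent 2 by linear programming, and let agent 1 best-respond. The best pair is $3\epsilon$-optimal. For fixed $\gamma$ and $\epsilon$, this takes quasi-polynomial time.

## 5 Conclusion

Independent transitions make the optimal long-run reward computable without mixing assumptions, but approximating it is PSPACE-complete even with constant local dimensions. Two agents already exhibit this hardness under nearly polynomial reductions. We have not removed the $\log\log M$ from the exponent of those reductions, so whether the two-agent problem is PSPACE-hard under polynomial-time reductions remains open.

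## A Replay, Registers and Broadcasts

### A.1 Proof of Lemma 1

Write $S=S_{\max}$ and $p=p_{\min}$. An *end component* is a set of states, with a nonempty set of actions at each, that is closed and strongly connected under those actions. The maximal end components (MECs) are disjoint and contain all the others [8]. Call a state-action pair *internal* if it belongs to a MEC, and *external* otherwise.

**Step 1: an agent takes at most $D$ external steps in expectation.** Regard each MEC, and each remaining state, as a node. Suppose every node of a nonempty set $U$ had an external pair with all successors in $U$. Choose one such pair per node. A closed strongly connected class of the resulting graph, together with its internal pairs, would be an end component containing an external pair. This is impossible.

Thus every nonempty $U$ contains a node whose external pairs all have a successor outside $U$. Start with all nodes, remove such nodes one at a time, and rank them in order of removal. Each external step then lowers the rank with probability at least $p$, and internal steps preserve it. Since $S$ successive external steps cannot all lower the rank, the probability of taking $S$ more external steps is at most $1-p^S$ after any history. The expected total is at most $Sp^{-S}=D$.

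**Step 2: walking in a MEC.** To *walk* is to choose internal actions uniformly. The walk is irreducible, with some period $d\le S$. Each internal step increases its cyclic class by one modulo $d$. It therefore preserves the *phase*, defined as the class minus the time modulo $d$. Note that $d$ divides $Q$.

The $d$-step walk on a class is primitive, so by Wielandt's bound all its powers from $S^2$ onward are positive. Any two states whose classes differ by $S^3$ modulo $d$ are thus joined by a path of length $S^3$, which has probability at least $\beta$. Applying this to the last $S^3$ of $Q$ steps gives
$$\Pr[\text{the walk from }s\text{ is at }s'\text{ after }Q\text{ steps}]\ge\beta\tag{3}$$
whenever $s$ and $s'$ are in the same class.

**Step 3: choosing a block.** The lemma is trivial if $T<B$. Otherwise, let $\pi$ be a Markov policy attaining $J_T^*$, and consider its $\lfloor T/B\rfloor\ge T/(2B)$ complete blocks of length $B$. For a block, let $g$ be its expected average reward. Let $\delta_n$ be the probability that agent $n$ takes an external step in it, and put $\delta=N^{-1}\sum_n\delta_n$.

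The mean of $g$ over blocks is at least $J_T^*-B/T$, and the sum of $\delta$ over blocks is at most $D$. Hence some block, starting at a time $t_0$, satisfies
$$g-\Delta\delta\ge J_T^*-3\Delta DB/T.\tag{4}$$

**Step 4: warm-up.** Under $\sigma$, each agent first generates a *virtual* run of its part of $\pi$, from its real initial state up to virtual time $t_0$. Internal steps are simulated privately and take no real time. For an external pair $(s,a)$ at virtual time $t$, the agent walks until it is at $s$ at a real time congruent to $t$ modulo $Q$. It then plays $a$ and uses the real outcome as the next virtual state.

Initially and after every external step, the real and virtual states agree and their times are congruent modulo $Q$. Between external steps they stay in the same MEC and phase. If the virtual state is in no MEC, no walking is needed. By (3), each external step takes at most $2Q/\beta$ real steps in expectation, so the warm-up has expected length at most $2DQ/\beta$.

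Let $\hat s_n$ be the final virtual state. It has the law of $s_n(t_0)$ under $\pi$.

**Step 5: replay.** Divide real time into blocks of length $B$. After warm-up, the agent walks until a block starts. In each block it generates a fresh virtual run from $\hat s_n$, using the decision rules of $\pi$ at times $t_0,\dots,t_0+B-1$. Until the virtual run calls for an external pair, the agent proceeds as follows.

- If the real and virtual states agree, it plays the virtual action and uses the real outcome for both runs.
- If they differ, it walks and draws the virtual transition privately.

From the first external virtual pair onward, it walks for the rest of the block and continues the virtual run privately. If $\hat s_n$ is in no MEC, the first virtual pair is external, and the agent may act arbitrarily throughout. Otherwise all its real steps are internal, so it starts every block in the class of $\hat s_n$.

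The two runs move independently until they meet. By (3), each further $Q$ steps produce a meeting or an external virtual pair with probability at least $\beta$. After a meeting, the runs agree until an external virtual pair occurs. Thus each block contributes at most $Q/\beta+B\delta_n$ expected steps of disagreement during replay.

**Step 6: the reward.** For the analysis, also assign a private virtual run from $\hat s_n$ to each block that starts before the warm-up ends. These blocks have expected total length at most $2DQ/\beta+B$.

In every block, the virtual runs are independent across agents and have the laws of the block chosen in Step 3. Their expected average reward is therefore $g$. Changing one agent's state-action pair changes $r$ by at most $\Delta/N$. With $X=g-\Delta\delta-\Delta Q/(\beta B)\le1$, we obtain
$$T'J_{T'}(\sigma)\ge\lfloor T'/B\rfloor BX-\Delta(2DQ/\beta+B)\ge T'X-C_0B.$$
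Substituting (4) completes the proof. ∎

### A.2 Proof of Lemma 2

**Part (a).** For a random variable, set $x_k(t)=\mathbb 1\{t\bmod T_k\ge T_k/2\}$. For an existential variable, let $x_k(t)$ be the winning strategy's response to $x_{<k}(t)$. Every $x(t)$ satisfies the formula. Since $R$ is even, induction shows that $x_{<k}$ is constant on each *period* $[iT_k,(i+1)T_k)$.

Register $k$ starts with $b=x_k(t)$ if it is idle at the beginning $t$ of a period. It never starts at other times. It is idle at the beginning of the next period if at least $2L$ of the last $T_k-1$ tick coins succeed. The number of successes has mean at least $2L+h^2-1$ and variance at most $3h^3$. By Chebyshev's inequality, the register begins each period idle with probability $1-O(1/h)$.

Suppose it does, and consider an offset $s\ge1$ in the period. The number of successful coins since the start has mean within $h^2+1$ of $2Ls/T_k$ and variance at most $3h^3$. If $s/T_k$ is at distance at least $2/h$ from both $1/2$ and $1$, a wrong display requires a deviation of at least $2h^2$. This has probability $O(1/h)$. The remaining offsets form an $O(1/h)$ fraction of the period. Since $T\ge T_k$, an incomplete last period at most doubles the bound.

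**Part (b).** Fix a random variable $k$. Let $\xi(t)$ be $1,-1,0$ when $y_k(t)$ is $1,0,\bot$, respectively. Define a potential by
$$\psi(\text{idle})=0,\qquad\psi(b,j)=\min\{j-1,\,2L+1-j\}.$$
It lies in $[0,L]$, and its conditional expected increment is $-p_k\xi(t)$ under every action. Hence, for every fixed time interval $E$,
$$\Big|\sum_{t\in E}\mathbb E\,\xi(t)\Big|\le L/p_k.\tag{5}$$

Let $W$ be the interval in the statement. The earlier registers divide $W$ into intervals on which $y_{<k}$ is constant. By (2), the expected number of these intervals is at most $k+2|W|\sum_{j<k}p_j$. The earlier registers are independent of register $k$, so we may condition on their trajectories and apply (5) to each interval. For any function $\phi$ with $|\phi|\le1$ and $t$ uniform in $W$, this gives
$$\big|\mathbb E[\phi(y_{<k}(t))\xi(t)]\big|\le\frac L{p_k}\Big(\frac{k}{|W|}+2\sum_{j<k}p_j\Big)\le\frac{K+4L}{R}.$$
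Averaging over the bits that replace $\bot$ yields
$$\mathbb E\Big|\Pr[\tilde y_k=1\mid\tilde y_{<k}]-\tfrac12\Big|\le\frac{K+4L}{2R}.$$

Now consider the strategy that draws each existential variable from the conditional law of $\tilde y_k$ given $\tilde y_{<k}$, defined arbitrarily on null histories. Couple its play with $\tilde y$ one coordinate at a time. The first disagreement can occur only at a random variable, so the two differ with probability at most $K(K+4L)/R$. Since the formula is $\theta$-losing, the claim follows. ∎

### A.3 Proof of Lemma 3

**Certificates.** Identify each variable with a point $k\in\{0,1\}^m\subseteq\mathbb F_q^m$. A *certificate* for the claim $x_k=\alpha$ is a family of affine maps $g_v:\mathbb F_q\to\mathbb F_q$, indexed by words $v$ over $\mathbb F_q$ of length less than $m$, such that
$$g_\emptyset(k_1)=\alpha,\qquad g_{va}(k_{|v|+2})=g_v(a)\quad(a\in\mathbb F_q,\ |v|\le m-2).\tag{6}$$
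Its *trace* is the function $\tau(u)=g_{u_1\cdots u_{m-1}}(u_m)$ on $\mathbb F_q^m$.

Let $f_x$ be the multilinear extension of $x$, padded with zeros. The maps $g_v(a)=f_x(v,a,k_{|v|+2},\dots,k_m)$ certify the true value of $x_k$. Their trace is $f_x$, which does not depend on $k$.

On the other hand, certificates $g,g'$ for opposite values of the same variable have traces that agree on at most an $m/q$ fraction of points. Indeed, $g_\emptyset\ne g'_\emptyset$. If $g_v\ne g'_v$, they agree at no more than one point, and at every other point $a$, (6) forces $g_{va}\ne g'_{va}$. A union bound over the $m$ coordinates proves the assertion.

**The instance.** The steps of a round are indexed by $u\in\mathbb F_q^m$ in lexicographic order. Agent 2 announces an element $\omega(u)\in\mathbb F_q$.

At the first step, agent 1 selects a checker action, which fixes the claims for the round. At each step $u$, its action also lists, for each claim, the $m$ maps indexed by the proper prefixes of $u$. A list is legal if it satisfies (6) and keeps the maps of all prefixes shared with the preceding step of the round. A legal list always exists, since the new maps can be taken constant. An illegal list is treated as a fixed legal one. After the last step, the checker makes its transition.

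Agent 1's state holds the checker's state and action, the position $u$, and the previous lists. This multiplies the size of the checker by $q^{O(\kappa m)}$. Both agents receive reward 1 at step $u$ if the checker does not abstain and every listed trace value equals $\omega(u)$. Otherwise they receive 0.

The steps with a given prefix are consecutive. Therefore, on every path, the lists of one round form a certificate for each claim.

For (a), agent 2 announces $f_{x(i)}$ in round $i$, and agent 1 uses the certificates above for its true claims.

**Extracting assignments.** Fix the word $\omega$ of round $i$ and a variable $k$, and put $\eta=\sqrt{m/q}$. Initially no point of $\mathbb F_q^m$ is labelled. While some certificate for a claim $x_k=\alpha$, with $\alpha\in\{0,1\}$, has a trace agreeing with $\omega$ on at least $\eta q^m$ unlabelled points, label those points $\alpha$. This stops after at most $1/\eta$ iterations. Give the leftover points label 0, and let $x_k(i,u)$ be the label of $u$.

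Take any certificate for $x_k=\alpha$, with trace $\tau$. Consider the points at which $\tau(u)=\omega(u)$ but $x_k(i,u)\ne\alpha$. Fewer than $\eta q^m$ of them are leftover points. At each of the others, $\tau$ agrees with one of at most $1/\eta$ selected traces for the opposite value. Their total fraction is therefore at most
$$\eta+\frac{m}{q\eta}=2\eta.$$
If the reward at $u$ is 1 but $z(i)$ does not accept $x(i,u)$, then $u$ is such a point for one of at most $\kappa$ claims. This proves (b). ∎

## B Proof of Theorem 1

### B.1 Convergence of the values

Let $T\le T'$ and $B=Q\lceil\sqrt T\rceil\le2Q\sqrt T$. Applying Lemma 1 in both directions gives
$$|J_T^*-J_{T'}^*|\le5C_0Q/\sqrt T.$$
Thus the limit $V_1^*$ exists and is within this distance of $J_T^*$. The policy $\sigma$ constructed for $T$ earns at least $V_1^*-10C_0Q/\sqrt T$ at every horizon $T'\ge T$.

By (1) and Jensen's inequality, $V_\gamma^*\le V_1^*+5C_0Q\sqrt{1-\gamma}$. For the other direction, take $T=\lceil1/(1-\gamma)\rceil$, so that $1-\gamma\le2/T$. Averaging Lemma 1 with the weights in (1) gives
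$$V_\gamma(\sigma)\ge J_T^*-C_0\big(1/B+B/T+B(1-\gamma)\big)\ge V_1^*-12C_0Q\sqrt{1-\gamma}.$$

### B.2 Proving the space bound

For $\gamma=1$, take $T=\lceil(2C/\epsilon)^2\rceil$ and step weights $1/T$. For $\gamma<1$, take $T=\lceil\ln(2/\epsilon)/(1-\gamma)\rceil$ and step weights $(1-\gamma)\gamma^t$. In both cases, $\log T$ is polynomial and the weighted $T$-step optimum is within $\epsilon/2$ of $V_\gamma^*$.

**Algorithm 1: Nondeterministic policy evaluation**

1. Set $\mu_n=\rho_n$ for each agent, and set the total to zero.
2. For $t=0,\dots,T-1$:
   - Guess a map $d_n:\mathcal S_n\to\mathcal A_n$ for each agent.
   - Add the weighted expected reward under $\prod_n\mu_n$ and these maps.
   - Replace $\mu_n$ by $\sum_s\mu_n(s)\mathcal P_n(\cdot\mid s,d_n(s))$.
3. Accept if the total is at least a given threshold.

The guesses range over all deterministic Markov policies. Expected rewards are computed from the local tables.

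Round the stored distributions, weights and total down to $b$ bits. Stochastic matrices do not increase $\ell_1$ distances, so the final error is $O(\Delta S_{\max}T^22^{-b})$. A polynomial $b$ makes this at most $\epsilon/2$. By Savitch's theorem, acceptance can be decided deterministically in polynomial space. Binary search over the threshold finds the largest rounded total. ∎

## C Proof of Theorem 2

Membership follows from Theorem 1. For hardness, here and in Appendix D, it suffices to construct an instance and a number $T_*$ with polynomially many bits such that

- in the yes case, one policy has $J_T\ge1-O(\epsilon)$ for all $T\ge T_*$;
- in the no case, $J_T^*=O(\epsilon)$ for all $T\ge T_*$.

Indeed, $\sum_{T<T_*}w_T\le(1-\gamma)^2T_*^2$. By (1), the same bounds hold for every $\gamma\in[1-\epsilon/T_*,1]$, and we then rescale $\epsilon$.

### C.1 The network

For every $\lambda>0$ there is a $d$ such that, on any number $\nu$ of vertices, one can construct in polynomial time a $d$-regular multigraph satisfying
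$$\big|e(U,U')-d|U||U'|/\nu\big|\le\lambda d\sqrt{|U||U'|}\tag{7}$$
for all vertex sets $U,U'$ [10, 13]. Here $e$ counts ordered adjacent pairs with multiplicity. Call this a $\lambda$-expander.

Given a stochastic formula, create one agent for each occurrence of a variable in a clause. An occurrence of $x_k$ runs its own copy of register $k$, initially idle, with $\Lambda=1$. The occurrences of a variable form its *cloud*. Put a $1/4$-expander on each cloud and a $\lambda$-expander on all $N$ agents.

An agent *passes* at a given time if

- its display is a bit;
- its display equals those of its neighbors in the cloud;
- some agent of its clause displays a value satisfying its own literal.

Let $r_n=1$ if all neighbors of $n$ in the $\lambda$-expander pass, and $r_n=0$ otherwise. These rewards are local on a graph whose degree depends only on $\lambda$.

### C.2 Proving Theorem 2

If the formula is winnable, use the policies of Lemma 2(a). Each reward equals 1 whenever the at most $\Delta$ displays it involves agree with $x(t)$. Hence $J_T\ge1-O(\Delta/h)$ for $T\ge T_0$.

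Suppose the formula is $\theta$-losing. Fix a local policy, let $T\ge T_0$, and draw $t$ uniformly below $T$. Let $F$ be the set of agents that fail at time $t$. Choose a uniform representative from each cloud, and form $\tilde y$ from their displays. For each choice the representatives are independent registers, so Lemma 2(b) gives
$$\Pr[\mathrm{viol}(\tilde y)<c]\le\theta'.$$

Condition on all displays. In a cloud $Z$, let $U$ consist of the agents displaying $\bot$ or the less frequent bit, with ties broken arbitrarily. By (7), at least a quarter of those displaying the less frequent bit have a cloud neighbor with a different display. Thus $|U|\le4|F\cap Z|$.

The representative lies in $U$ with probability $|U|/|Z|$. The expected number of displays in $Z$ that differ from $\tilde y$ is therefore at most $2|U|\le8|F\cap Z|$.

A clause violated by $\tilde y$ contains either such a differing display or a failing agent. There are $N/3$ clauses, so
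$$\mathbb E[\mathrm{viol}(\tilde y)\mid\text{displays}]\le27|F|/N.$$
If $|F|/N<c/54$, Markov's inequality gives $\mathrm{viol}(\tilde y)<c$ with conditional probability at least $1/2$. Consequently, $\Pr[|F|/N<c/54]\le2\theta'$.

The agents with reward 1 have no edge to $F$ in the $\lambda$-expander. By (7), their fraction is at most $\lambda^2N/|F|$. We conclude that
$$J_T^*\le2\theta'+54\lambda^2/c.$$
Choose the constants $\lambda$, $h$ and $\theta$, in that order, to make $\lambda^2/c$, $\Delta/h$ and $\theta$ at most $\epsilon$. Then choose a polynomially large $R$ with $\theta'\le2\epsilon$, and put $T_*=T_0$. Each agent has $4h^3+1$ states and three actions, and all numbers have polynomially many bits. ∎

## D Proof of Theorem 3

In both parts we construct a checker of polynomial size with constant $\kappa$. We apply Lemma 3 with a prime $q=\Theta(\kappa^2m/\epsilon^2)$ such that $2\kappa\sqrt{m/q}\le\epsilon$. Since $m=O(\log M)$, the construction takes time $M^{O(\log\log M)}$.

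To bound the value from above, we condition on the action sequence of agent 2, which is independent of agent 1. The assignments $x(i,u)$ of Lemma 3(b) are then deterministic.

### D.1 Proving part (a)

By the PCP theorem [2], there is a constant $c'>0$ for which it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least a $c'$ fraction of clauses. Choose a constant $I$ with $(1-c')^I\le\epsilon$.

The checker's state is a tuple of $I$ independent uniform clauses, and it never changes. An action assigns values to their variables. The checker claims these values if they satisfy the sampled clauses, and abstains otherwise.

In the no case, it accepts any fixed assignment with probability at most $\epsilon$. Each round then has expected average reward at most $2\epsilon$, so $T_*=\lceil q^m/\epsilon\rceil$ suffices. This is polynomial in the size of the constructed instance.

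In the yes case, use one satisfying assignment in every round. The reward is always 1, and agent 1's action is a function of its state. Give agent 2 the position $u$ as its state. This leaves the no case unchanged and makes its policy stationary as well. ∎

### D.2 The checker for part (b)

Take $I$ disjoint copies of a stochastic formula with $K$ variables. The registers of copy $j\in\{1,\dots,I\}$ use the scale $\Lambda=R^{(I-j)(K+1)}$. Their parameter $T_0$ is then
$$H_j=R^{(I-j+1)(K+1)}.$$
Every register of an earlier copy has tick probability at most $3L/(RH_j)$.

Initially the checker samples $I$ independent uniform clauses from each copy. It runs one register, initially idle, for each distinct sampled variable. There are at most $\kappa=3I^2$ registers, with independent tick coins. The checker abstains if some display is $\bot$ or the displays violate a sampled clause. Otherwise it claims the displayed values.

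If the formula is winnable, Lemma 2(a) and Lemma 3(a) give average reward $1-O(\kappa/h)$ over the first $T$ rounds, for every $T\ge H_1$.

### D.3 Proving part (b)

Suppose the formula is $\theta$-losing. The checker may coordinate its registers, so Lemma 2(b) does not apply to them directly. We show instead that each copy removes a constant fraction of the reward left by the slower copies.

Fix a checker policy and a number of rounds $T\ge RH_1$ divisible by $H_1$. Copy $j$ *passes at $(i,u)$* if $x(i,u)$ satisfies its sampled clauses and agrees with the displays of their registers. Let $G_j$ be the random set of pairs $(i,u)$, with $i<T$, at which copies $1,\dots,j$ all pass. Let $a_j$ be its expected density. Then $a_0=1$, and by Lemma 3(b) the average reward is at most $a_I+\epsilon$.

Fix $j$ and divide the rounds into windows of length $H_j$. For one window $W$, let $\mu$ be the uniform measure on $W\times\mathbb F_q^m$.

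**Step 1: unavoidable loss on a fixed set.** Fix $P\subseteq W\times\mathbb F_q^m$. For a variable $k$ of copy $j$, define
$$\ell_P(k)=\min\ \mathbb E\,\mu\{(i,u)\in P:y_k(i)\ne x_k(i,u)\}.$$
The minimum is over the initial states and policies of register $k$ on $W$. For a clause $e$ of copy $j$, let $\ell_P(e)$ be the largest of the numbers $\ell_P(k)$, for $k\in e$, and
$$\mu\{(i,u)\in P:x(i,u)\text{ violates }e\}.$$

Run minimizing policies for all $K$ registers independently. If $\tilde y(i)$ violates $e$, then either $x(i,u)$ violates $e$ or $y_k(i)\ne x_k(i,u)$ for some $k\in e$. With $(i,u)$ drawn from $\mu$, Lemma 2(b) gives
$$4\,\mathbb E_e\,\ell_P(e)\ge\mathbb E\big[\mathbb 1_P(i,u)\,\mathrm{viol}(\tilde y(i))\big]\ge c\,(\mu(P)-\theta').$$
Also $\ell_P(e)\le\mu(P)$. Hence, if $\mu(P)\ge2\theta'$, at least a $c/16$ fraction of the clauses satisfy
$$\ell_P(e)\ge c\mu(P)/16.\tag{8}$$
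Call $P$ *caught* if some sampled clause of copy $j$ satisfies (8).

**Step 2: most relevant sets are caught.** Partition $W\times\mathbb F_q^m$ according to the values that $x(i,u)$ gives to the sampled variables of the earlier copies. There are at most $2^\kappa$ parts, and the partition is independent of the sample from copy $j$. By Step 1, the expected total measure of the parts that are not caught is at most
$$\eta_0=2^{\kappa+1}\theta'+(1-c/16)^I.$$

**Step 3: contraction in one window.** Let $P_*$ be the set on which all earlier copies would pass if their displays were frozen at the first round of $W$. It is either empty or one part of the partition, and it is determined at the start of $W$. Let $E_W$ be the event that a display of an earlier copy changes within $W$. Outside $E_W$, the restriction of $G_{j-1}$ to the window equals $P_*$.

Condition on the history at the start of $W$. Once the checker's private randomness and the tick coins of all other registers are also fixed, any given register follows an admissible policy of its own. Its expected loss on $P_*$ is therefore at least the minimum in Step 1. So if $P_*$ is caught, copy $j$ fails on a subset of $P_*$ of conditional expected measure at least $c\mu(P_*)/16$. With $G_j$ and $G_{j-1}$ restricted to the window, it follows that
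$$\mathbb E\,\mu(G_j)\le(1-c/16)\,\mathbb E\,\mu(G_{j-1})+\eta_0+2\Pr[E_W].$$

**Step 4: averaging.** By (2), the average of $\Pr[E_W]$ over windows is at most
$$\frac{H_j}{T}\,\kappa\Big(\frac{6LT}{RH_j}+1\Big)\le\frac{7\kappa L}{R}.$$
Thus $a_j\le(1-c/16)a_{j-1}+\eta_0+14\kappa L/R$, and iteration gives
$$a_I\le(1-c/16)^I+\frac{16}{c}\Big((1-c/16)^I+2^{\kappa+1}\theta'+\frac{14\kappa L}{R}\Big).$$

Choose the constant $I$ so that $(1+16/c)(1-c/16)^I\le\epsilon$. This fixes $\kappa$. Next choose constants $h$ and $\theta$ with $\kappa/h\le\epsilon$ and $2^{\kappa+5}\theta/c\le\epsilon$. Finally, choose a polynomially large $R\ge1/\epsilon$ so that the terms involving $1/R$, including the one in $\theta'$, total at most $\epsilon$. Then $a_I\le3\epsilon$.

Put $T_*=RH_1q^m$, which has polynomially many bits. From any horizon of at least $T_*$ steps, discarding at most a $1/R$ fraction leaves a number of rounds of the form considered above. The average reward is therefore $O(\epsilon)$ in the no case and, by Section D.2, at least $1-O(\epsilon)$ in the yes case. The criterion at the start of Appendix C completes the proof. ∎
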